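# How accurately can the conditional extremes model describe a joint tail?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tendijck, Tawn and Jonathan showed by example that the conditional extremes model need not reproduce the coefficient of asymptotic independence $\eta$. We determine the best accuracy that this model can have, over all bivariate distributions with Laplace margins and all residual distributions, for normalisations $\alpha_i x$ and $x^{\beta_i}$ with parameters in $[0,1)$. For a Ledford–Tawn tail with $\eta<1$, the relative error in the joint tail can vanish in both conditioning directions only if $\eta$ equals an explicit function of the parameters. When the directions share their parameters, this function is $1-(1-\alpha)(1-\beta)/2$. Even then, unless $\beta_1=\beta_2=0$, the best possible error at threshold $u$ has exact order $u^{-1}$, $u^{-2}$ or $u^{-3}$, and we identify which. We also find all attainable combinations of $\eta$ and exponential convergence rates. In particular, a model that is exact in one direction can have a given $\eta\in(0,1]$ if and only if $\alpha\le\eta\le\{1+(1-\alpha)(1-\beta)\beta^{\beta/(1-\beta)}\}^{-1}$.

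## 1 Introduction

Risk assessment in ocean engineering, hydrology and finance often depends on how two variables behave when both are large. A standard tool is the conditional extremes model of Heffernan and Tawn (2004), henceforth the HT model. For $(X,Y)$ with standard Laplace margins, it takes
$$Y=\alpha_1X+X^{\beta_1}Z_1\ \text{ for large }X,\qquad X=\alpha_2Y+Y^{\beta_2}Z_2\ \text{ for large }Y,$$
where each residual is independent of the conditioning variable and has an unrestricted distribution. Throughout, $\alpha_i,\beta_i\in[0,1)$.

The joint tail is summarised by $\pi(u)=\mathbb P(X>u,Y>u)$ and $\chi(u)=\mathbb P(Y>u\mid X>u)$. Ledford and Tawn (1996) define the coefficient of asymptotic independence $\eta\in(0,1]$ through
$$\pi(u)=\mathcal L(e^u)e^{-u/\eta},\qquad \mathcal L\text{ slowly varying}.\tag{1}$$
For some results we use the weaker definition
$$-u^{-1}\log\pi(u)\to1/\eta.\tag{2}$$
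We write $\kappa=1/\eta-1$.

Tendijck et al. (2022) calculate $\eta$ when the HT model holds exactly in one direction with a Weibull-type residual, and they give a necessary condition on the Weibull shape. They also show that the HT model built from the limiting residual of the inverted logistic distribution has the wrong $\eta$. It is natural to ask how much of this failure is due to that distribution and that residual, and how much is forced by the model.

The closest other work is Liu and Tawn (2014). They find that exact agreement of the two conditional densities generally fails under asymptotic independence, and propose weaker matching conditions. Our bounds concern approximate agreement and need no densities. Heffernan and Tawn (2004) and Lugrin et al. (2019) give convergence rates for particular copulas. Nolde and Wadsworth (2022) obtain $\eta$, $\alpha_i$ and $\beta_i$ from a limit set, which gives $\eta\ge\max(\alpha_1,\alpha_2)$; see also Simpson and Tawn (2022). We know of no earlier lower bound on the error of the HT model that holds across all distributions. We prove such bounds and construct distributions that attain them.

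Section 2 defines the errors and introduces our main tool. Section 3 treats both conditioning directions together, and Section 4 treats a single direction. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Motivation

We want measures of error that do not blame the model for a poor choice of residual. Let $P$ be the law of $(X,Y)$, and put
$$\ell(x)=e^{-x}/2,\qquad z_1=(y-\alpha_1x)/x^{\beta_1}.$$
For a distribution $H$ on $\mathbb R$, let $\nu_1^H$ be the measure on $\{x>0\}$ that equals $\ell(x)\,dx\,H(dz_1)$ in the coordinates $(x,z_1)$. This is the HT model with residual $H$. A *cell* is a set $\{x\in I,\ z_1\in I'\}$, where $I\subset(0,\infty)$ and $I'$ are intervals. Define
$$\Delta_1(u)=\inf_H\sup_{D\subset\{x>u\}}\frac{|P(D)-\nu_1^H(D)|}{\mathbb P(X>u)},\qquad 
\varepsilon_1(u)=\inf_H\sup_{D\subset(u,\infty)^2}\frac{|P(D)-\nu_1^H(D)|}{\pi(u)},$$
with suprema over cells $D$. Define $z_2,\nu_2^H,\Delta_2,\varepsilon_2$ by exchanging the variables.

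Thus $\Delta_i$ is a Kolmogorov distance from the HT model, and $\varepsilon_i$ is the relative error within the joint tail. Both allow $H$ to be chosen afresh at every threshold. Clearly $\varepsilon_i(u)\le\Delta_i(u)/\chi(u)$.

We call $P$ an *exact HT model* if it has Laplace margins and equals $\nu_1^H$ on $\{x>u\}$ for some $H$ and $u>0$.

In all our constructions, the bound on $\Delta_i$ holds for one fixed non-degenerate $H$, with Borel sets in place of cells. So the HT limit holds with the stated parameters.

### 2.2 A compatibility condition

Put $w=y/x$. The residuals $z_1$ and $z_2$ are constant along the vector fields
$$V_1=\partial_x+M_1\partial_y,\qquad V_2=M_2\partial_x+\partial_y,$$
respectively, where $M_1=\alpha_1+\beta_1(w-\alpha_1)$ and $M_2=\alpha_2+\beta_2(w^{-1}-\alpha_2)$. The HT model says that mass decays at unit exponential rate along each field.

On the diagonal, $M_i$ equals $m_i=1-n_i$, where $n_i=(1-\alpha_i)(1-\beta_i)$. A density proportional to $e^{-\theta_1x-\theta_2y}$ has the required decay there if
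$$\theta_1+m_1\theta_2=1,\qquad m_2\theta_1+\theta_2=1.\tag{3}$$
We therefore define
$$\theta_i=\frac{n_i}{1-m_1m_2},\qquad \eta_0=\frac1{\theta_1+\theta_2}=1-\frac{n_1n_2}{n_1+n_2}.$$
By (3), $\max(\alpha_1,\alpha_2)<\eta_0<1$.

The next obstruction comes from the classical commutator test for a pair of first-order differential equations. Where $x,y>0$ and $M_1M_2\ne1$, define functions $A,B,K$ by
$$[V_1,V_2]=AV_1+BV_2,\qquad K=A+B-V_1A-V_2B.$$
With $L_i=V_i-1$, the product rule gives
$$K\varphi=L_1(L_2\varphi-A\varphi)-L_2(L_1\varphi+B\varphi)\tag{4}$$
for smooth $\varphi$. For $(\beta_1,\beta_2)\neq(0,0)$, let
$$j_0=\begin{cases}1&\text{if }\beta_1n_2^2\ne\beta_2n_1^2,\\ 3&\text{if }\alpha_1=\alpha_2,\ \beta_1=\beta_2\text{ and }3\alpha_1(1-\beta_1)=1+\beta_1,\\ 2&\text{otherwise.}\end{cases}$$

**Proposition 1.** *Let $(\beta_1,\beta_2)\ne(0,0)$. Then $A+B$ vanishes identically on no non-empty open set. As $t\to\infty$, $t^{j_0}K(t+x,t+y)$ converges locally uniformly to a non-zero polynomial in $y-x$. Moreover, for large $x$ and $|y-x|\le2\sqrt x$,*
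$$|K(x,y)|\le C(1+|y-x|)^{j_0-1}x^{-j_0}.$$

Here and below, $C$ denotes a constant that may change from line to line.

### 2.3 Examples

The Gaussian copula with correlation $r\in(0,1)$ has $(\alpha_i,\beta_i)=(r^2,1/2)$. Its coefficient $\eta=(1+r)/2$ is smaller than $\eta_0=(3+r^2)/4$. The inverted logistic distribution with parameter $\xi\in(0,1)$ has $(\alpha_i,\beta_i)=(0,1-\xi)$. Its coefficient $\eta=2^{-\xi}$ is smaller than $\eta_0=1-\xi/2$.

Next let $\beta_1=\beta_2=0$, so that $K=0$. For independent standard exponentials $E_1,E_2$, and with $1/0=\infty$, put
$$X=\min\Big(\frac{E_1}{\theta_1},\frac{E_2}{\alpha_1\theta_2}\Big),\qquad Y=\min\Big(\frac{E_1}{\alpha_2\theta_1},\frac{E_2}{\theta_2}\Big).\tag{5}$$
This is an inverted max-stable vector (Wadsworth and Tawn, 2012). By (3), its survival function is $\exp\{-\max(x,\theta_1x+\theta_2y,y)\}$, so $\eta=\eta_0$. Differentiation shows that, given $X=x$,
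$$Y\overset d=\min(\alpha_1x+Z,\ x/\alpha_2),\qquad Z\ge0,\quad \mathbb P(Z>z)=\theta_1e^{-\theta_2z}\quad(z\ge0).$$
The second term is the smaller one with probability $\theta_1e^{-(1/\alpha_2-1)x}$. Multiplying the vector by an independent fair sign gives Laplace margins and $\Delta_1(u)=O(e^{-(1/\alpha_2-1)u})$, with $\Delta_1=0$ if $\alpha_2=0$. The symmetric bound holds for $\Delta_2$.

## 3 Conditioning on both variables

Our main result gives the optimal error for $\eta\in(\max(\alpha_1,\alpha_2),1)$, in every case other than that of example (5).

**Theorem 2.** *Let $\alpha_i,\beta_i\in[0,1)$ and $\eta\in(0,1)$, excluding the case where $\beta_1=\beta_2=0$ and $\eta=\eta_0$. Put $j=0$ if $\eta\ne\eta_0$, and $j=j_0$ if $\eta=\eta_0$.*

*(i) Every distribution with Laplace margins that satisfies (1) has*
$$\liminf_{u\to\infty}\,u^j\max\{\varepsilon_1(u),\varepsilon_2(u)\}>0.$$

*(ii) If $\eta>\max(\alpha_1,\alpha_2)$, some distribution with Laplace margins satisfies (1) and has $\Delta_i(u)=O(u^{-j}\chi(u))$, and hence $\varepsilon_i(u)=O(u^{-j})$, for $i=1,2$.*

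For an exchangeable vector with common parameters $(\alpha,\beta)$, we have $\varepsilon_1=\varepsilon_2$. The bound then applies to each direction separately, and the relative error can tend to zero only if
$$\eta=1-\tfrac12(1-\alpha)(1-\beta).$$
For the Gaussian and inverted logistic examples, the error therefore stays bounded away from zero, whatever residual is used at each threshold. Note that $\varepsilon_i$ measures how mass is distributed within the joint tail. Matching the single number $\eta$ is a weaker requirement, which we consider in Section 4.

We next describe all attainable exponential rates of convergence. The rate $e^{-\rho u}$ corresponds to the power $-\rho$ of the return period.

**Theorem 3.** *Let $\alpha_i,\beta_i\in[0,1)$, $\eta\in(0,1]$ and $\rho_1,\rho_2\in(0,\infty)$. There is a distribution with Laplace margins satisfying (2) and $\Delta_i(u)\le e^{-\rho_iu+o(u)}$ for $i=1,2$ if and only if*
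$$\alpha_1\{1+\max(\kappa,\rho_2)\}\le1,\qquad\alpha_2\{1+\max(\kappa,\rho_1)\}\le1,\tag{6}$$
*and at least one of the following holds:*

*(a) $\beta_1=\beta_2=0$ and $\eta=\eta_0$;*

*(b) the inequality*
$$s+\kappa\ge(1+\rho_2)\{\alpha_1s+(1-\alpha_1)s^{\beta_1}\}\quad\text{whenever }\kappa/\rho_1<s\le1\tag{7}$$
*holds, and so does its counterpart with the indices exchanged.*

*When such a distribution exists, it can be chosen with $\Delta_i(u)=O(e^{-\rho_iu})$.*

Taking $s=1$ shows that $\min(\rho_1,\rho_2)\le\kappa$ outside case (a). So the two errors cannot both decay at a faster exponential rate than $\chi(u)$ itself.

## 4 Conditioning on one variable

We now make no assumption about $X$ given $Y$, drop the index on the parameters, and put $\delta=1/(1-\beta)$. The Laplace margin of $Y$ alone forces a trade-off between fast convergence and strong dependence.

**Theorem 4.** *Let $\alpha,\beta\in[0,1)$ and $\eta\in(0,1]$.*

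*(i) Let $\rho\in(0,\infty)$ and $r=\min\{\rho,(1-\alpha)(1-\beta)/\beta\}$. There is a distribution with Laplace margins satisfying (2) and $\Delta_1(u)\le e^{-\rho u+o(u)}$ if and only if*
$$\alpha\le\eta\le\Big\{1+r\Big(\frac{1-\alpha}{1-\alpha+r}\Big)^{\delta}\Big\}^{-1}.$$

*(ii) With the convention $0^0=1$, there is an exact HT model satisfying (2) if and only if*
$$\alpha\le\eta\le\big\{1+(1-\alpha)(1-\beta)\beta^{\beta/(1-\beta)}\big\}^{-1}.$$

The upper bound in (ii) is $1/(2-\alpha)$ for $\beta=0$ and $4/(5-\alpha)$ for $\beta=1/2$. No residual distribution reaches a larger value.

Proposition 3 of Tendijck et al. (2022) states that a Weibull residual must have shape at least $\delta$. For $\beta>0$, we sharpen this to a necessary and sufficient condition. The comparison with the margin of $Y$ is in the spirit of their proof and of Keef et al. (2013).

**Proposition 5.** *Let $\alpha\in[0,1)$, $\beta\in(0,1)$ and $\gamma_*=(1-\beta)\{\beta/(1-\alpha)\}^{\beta\delta}$. Every exact HT model has $\overline H(z)\le\exp(-\gamma_*z^\delta)$ for large $z$. For $\overline H(z)=\exp(-\gamma z_+^\sigma)$ with $\gamma,\sigma>0$, an exact HT model exists if and only if either $\sigma>\delta$, or $\sigma=\delta$ and $\gamma>\gamma_*$.*

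In Table 1 of Tendijck et al. (2022), $\eta$ tends to 1 as $\gamma\downarrow0$ at the critical shape. For $\beta>0$, the entries at that shape with $\gamma<\gamma_*$ correspond to no vector with Laplace margins.

## Appendix A Proofs

### A.1 Proof of Proposition 1

We have $V_1w=(M_1-w)/x$, $V_2w=(1-wM_2)/x$ and $[V_1,V_2]=(V_1M_2)\partial_x-(V_2M_1)\partial_y$. Hence $A=a(w)/x$ and $B=b(w)/x$, where
$$a+M_2b=\beta_2(w-M_1)/w^2,\qquad M_1a+b=-\beta_1(1-wM_2).\tag{8}$$
It follows that $K=F(w)/x+G(w)/x^2$, with
$$F=a+b,\qquad G=(w-M_1)a'+a-(1-wM_2)b'+M_2b.$$
Put $v=w-1$, $c_i=1/(1-\alpha_i)$ and $k_i=\beta_i/n_i$, so that $c_i+k_i=1/n_i$. Then
$$\begin{aligned}w-M_1&=n_1(1+c_1v),&1-wM_2&=n_2\{1+(1-c_2)v\},\\ 1-M_1&=n_1(1-k_1v),& w(1-M_2)&=n_2\{1+(1+k_2)v\}.\end{aligned}$$
By (8), $w^2(1-M_1M_2)F$ equals the polynomial
$$R(v)=\beta_2n_1^2(1+c_1v)(1-k_1v)-\beta_1n_2^2(1+v)\{1+(1-c_2)v\}\{1+(1+k_2)v\}.$$

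Let $F_r,G_r$ be the Taylor coefficients of $F,G$ at $v=0$. Then $F_0=0$ if and only if $\beta_1n_2^2=\beta_2n_1^2$, in which case both $\beta_i$ are positive. Given $F_0=0$, we have $F_1=0$ if and only if
$$c_1+c_2=3+k_1+k_2.\tag{9}$$
If $R\equiv0$, its cubic coefficient gives $c_2=1$, and its value at $v=-1$ gives $c_1=1$. This contradicts (9) and proves the first assertion.

For $d=y-x$ with $|d|/x$ small, we have the convergent expansion
$$K=\sum_{r\ge1}x^{-r}K_r(d),\qquad K_1=F_0,\qquad K_r=F_{r-1}d^{r-1}+G_{r-2}d^{r-2}\quad(r\ge2).$$
The other assertions follow once we show that the first non-zero $K_r$ has index $j_0$.

Suppose that $F=O(v^r)$ with $r\ge2$. Substituting $b=F-a$ gives
$$a=\frac{\beta_2n_1}{n_2}\,\frac{1+c_1v}{(1+v)\{1+(1+k_2)v\}}+O(v^r),$$
$$G=(w-M_1+1-wM_2)a'+(1-M_2)a+O(v^{r-1}).$$
By (9), $c_1-2-k_2=(1/n_1-1/n_2-1)/2$. Therefore
$$\frac{G_0}{a(1)}=(n_1+n_2)(c_1-2-k_2)+n_2=\frac{n_2-n_1}2\Big(1+\frac1{n_1}+\frac1{n_2}\Big).$$
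So $K_1=K_2=0$ if and only if $F_0=0$, $n_1=n_2$ and (9) holds. The first two conditions together say that both directions have the same parameters. Equation (9) then reads $c=k+3/2$, which is $3\alpha(1-\beta)=1+\beta$.

In this last case, either $F_2\ne0$, or we may take $r=3$ above and obtain
$$\frac{G}{na}=(2+v)(\log a)'+\frac{1+(1+k)v}{1+v}+O(v^2).$$
The constant term is zero, and the coefficient of $v$ is
$$(c-2-k)+2\{1+(1+k)^2-c^2\}+k=-(1+k).$$
So $G_1\neq0$. Either way, $K_3\ne0$. ∎

### A.2 Proof of Theorem 2(i)

In this subsection, $(x,y)$ denotes the displacement from $(t,t)$, and $V_i,A,B,K$ are shifted accordingly. Let $Q=(0,\infty)^2$, and let $\mu_t$ be the law of $(X-t,Y-t)$ given that it lies in $Q$. The function
$$\zeta_t(x,y)=\{(1-\alpha_1)t+y-\alpha_1x\}(1+x/t)^{-\beta_1}-(1-\alpha_1)t$$
is an increasing affine function of $z_1$. It is also increasing and affine in $y$, and it converges to $y-m_1x$ with all derivatives on compact sets. In the coordinates $(x,\zeta_t)$, cells are rectangles, $V_1=\partial_x$, and $\nu_1^H$ is the product of $e^{-x}dx$ and a measure in $\zeta$.

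*Step 1: test functions.* Let $\varphi_t$ be smooth functions supported in a fixed compact subset of $Q$, with each derivative bounded uniformly in $t$. We claim that
$$\int L_i\varphi_t\,d\mu_t=O(\varepsilon_i(t)).\tag{10}$$
Take $i=1$. By a fixed partition of unity, we may assume that in the coordinates $(x,\zeta_t)$ the support lies inside a fixed rectangle $[x_1,x_2]\times[\zeta_1,\zeta_2]$, which corresponds to a subset of $Q$ for large $t$.

The function $\psi=L_1\varphi_t=e^x\partial_x(e^{-x}\varphi_t)$ has integral zero under every $\nu_1^H$. Also
$$\psi(x,\zeta)=\iint\psi_{x\zeta}(x',\zeta')\,\mathbf 1\{x'<x\le x_2,\ \zeta'<\zeta\le\zeta_2\}\,dx'\,d\zeta'.$$
Integrate against $(P-\nu_1^H)/\pi(t)$ and take the infimum over $H$. This bounds the left side of (10) by $\|\psi_{x\zeta}\|_1\varepsilon_1(t)$ in absolute value, which proves the claim.

Now suppose, for a contradiction, that $t^j\max_i\varepsilon_i(t)\to0$ along a sequence. All limits below are along this sequence.

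*Step 2: tightness.* Fix $s>0$ and consider the cells
$$D=\{0<x\le s,\ \zeta_t>s+1\},\qquad D'=\{s<x\le s+1,\ \zeta_t>s+1\}.$$
For large $t$, both lie in $\{y>s\}$, and $D$ contains $\{0<x\le s,\ y>2s+2\}$. Every $H$ satisfies $\nu_1^H(D)\le2e^s\nu_1^H(D')$. By (1),
$$\mu_t(D)\le2e^s\,\pi(t+s)/\pi(t)+o(1)\to2e^{-\kappa s}.$$
Together with the symmetric bound, this gives
$$\limsup\mu_t\{\max(x,y)>2s+2\}\le e^{-s/\eta}+4e^{-\kappa s}.$$
Since $\kappa>0$, a subsequence of $\mu_t$ converges weakly to a probability measure $\mu$. By (1), $\min(x,y)$ is exponential with rate $1/\eta$ under $\mu$. In particular, $\mu(Q)=1$.

*Step 3: the limit.* By (10), $\mu$ satisfies
$$(\partial_x+m_1\partial_y)\mu=-\mu,\qquad(m_2\partial_x+\partial_y)\mu=-\mu$$
in the sense of distributions on $Q$. By (3), $e^{\theta_1x+\theta_2y}\mu$ has zero gradient. So $\mu$ has density $\theta_1\theta_2e^{-\theta_1x-\theta_2y}$, and $\eta=\eta_0$. This is a contradiction if $j=0$.

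If $j=j_0$, then (4) and (10) give $\int t^jK\varphi\,d\mu_t\to0$ for every $\varphi\in C_c^\infty(Q)$. By Proposition 1, the limit is $\int K_j(y-x)\varphi\,d\mu$, which is non-zero for suitable $\varphi$. ∎

### A.3 Two lemmas for the constructions

**Lemma 6.** *Let $\mu$ be a measure on $(0,\infty)^2$ whose margins are both at most $\ell(x)dx$. There is a law $P$ with Laplace margins that equals $\mu$ on $(0,\infty)^2$ and satisfies*
$$|P-\nu_1^H|\{x>u\}\le2|\mu-\nu_1^H|\{x>u\}$$
*for all $H$ and $u>0$. The symmetric bound also holds.*

*Proof.* Let $d_i$ be $\ell(x)dx$ minus the $i$th margin of $\mu$, on $(0,\infty)$. Let $\Lambda$ be the law of minus a standard exponential, and $\|\mu\|$ the total mass of $\mu$. Then
$$P=\mu+d_1\otimes\Lambda+\Lambda\otimes d_2+\|\mu\|\,\Lambda\otimes\Lambda$$
has Laplace margins. The mass added on $\{x>u\}$ is $d_1(u,\infty)=(\nu_1^H-\mu)\{x>u\}$. ∎

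For the next lemma we drop the index 1 and put
$$g_\gamma(x,y)=x+\gamma z_+^\delta=x+\gamma x(y/x-\alpha)_+^\delta .$$
For $\gamma>0$, this function is convex and homogeneous of degree one on $\{x>0\}$.

**Lemma 7.** *Let $\lambda\ge1$. In each case below, for large $u_0$, the restriction of $\nu^H$ to $\Gamma\cap\{x>u_0\}$ is carried by $(0,\infty)^2$, and its second margin has density at most $e^{-\lambda y}/4$.*

*(a) $\lambda\alpha\le1$, $\Gamma=\mathbb R^2$, and $H$ is a suitable uniform distribution.*

*(b) $\lambda\alpha<1$, $g_\gamma\ge\lambda y$ on $\Gamma$, and $H$ has a density on $(0,\infty)$ bounded by $C(1+z)^{-2\delta}e^{-\gamma z^\delta}$.*

*Proof.* (a) If $\alpha=0$, take $H$ uniform on $(0,1)$. The marginal density is at most $e^{-\lambda y}\int_{u_0}^\infty e^{-x+\lambda x^\beta}dx$.

If $\alpha>0$, take $H$ uniform on $(-c-1,-c)$ with $c>0$. For $x>u_0$ and $z$ in this interval, $y=\alpha x+x^\beta z$ is positive, $\partial y/\partial x\ge\alpha/2$ and $x\ge(y+c)/\alpha$. The marginal density is then at most $\alpha^{-1}e^{-(y+c)/\alpha}$. Choose $c$ large, and then $u_0$.

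(b) Let $f$ be the density of $\nu^H$, and choose $\omega>0$ with $\lambda(\alpha+\omega)<1$. Consider points of $\Gamma$ with $x\ge1$. If $y\ge(\alpha+\omega)x$, then $z\ge\omega x^{1/\delta}$, so $e^{\lambda y}f\le Cx^{-2}$. Otherwise $e^{\lambda y}f\le Ce^{-\{1-\lambda(\alpha+\omega)\}x}$. Integrate over $x>u_0$. ∎

In case (a) the residual is bounded, so $-t^{-1}\log\nu^H((t,\infty)^2)\to1/\alpha\in(1,\infty]$.

### A.4 Proofs of Theorems 3 and 4

**Necessity in Theorem 3.** We use the large deviation view of joint tails (de Valk, 2016; Nolde and Wadsworth, 2022), without assuming that a limit set exists.

An exponentially tight family of laws on $\mathbb R^2$ has a subsequence that satisfies a large deviation principle with a good rate function (Dembo and Zeitouni, 1998, Lemma 4.1.23). The Laplace margins make the laws of $(X,Y)/t$ exponentially tight at speed $t$. Let $J$ be such a subsequential rate function. The margins and (2) give
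$$J(x,y)\ge\max(x,y),\qquad\min_{[s,\infty)^2}J=s/\eta\quad(s>0).\tag{11}$$

*Step 1: one direction.* Choose $H_u$ attaining $\Delta_1(u)$ to within $e^{-\rho_1u}$. For $u\le v\le u+1$, the distribution function of $z_1(X,Y)$ given $X>v$ is uniformly within $e^{-\rho_1u+o(u)}$ of $H_u$. Summing over unit steps shows that $H_u$ converges uniformly, at this rate, to a distribution function $H$. Hence
$$|P(D)-\nu_1^H(D)|\le e^{-(1+\rho_1)u+o(u)}\tag{12}$$
uniformly over cells $D\subset\{x>u\}$. In particular, given $X>tx$, the vector $(X,Y)/t$ tends in probability to $(x,\alpha_1x)$. So
$$J(x,\alpha_1x)=x\qquad(x>0).\tag{13}$$
With (11), this gives $\eta\ge\alpha_1$.

Let $p,q$ be points with $x_p,x_q>0$ and the same value $z$ of $z_1$. For small $\omega>0$, consider the conditional probability of $|z_1(X/t,Y/t)-z|<\omega$ given $|X/t-x_p|<\omega$. Its upper and lower exponential decay rates both tend to $J(p)-x_p$ as $\omega\downarrow0$.

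Under $\nu_1^H$, this conditional probability is the same for $p$ and $q$. So, by (12), its two values under $P$ differ by at most $\exp\{-\rho_1t(\min(x_p,x_q)-\omega)+o(t)\}$. Therefore
$$J(p)-x_p<\rho_1\min(x_p,x_q)\quad\Longrightarrow\quad J(q)-x_q=J(p)-x_p.\tag{14}$$

*Step 2: following a curve of constant residual.* Let $p$ minimise $J$ on $[1,\infty)^2$, so that $J(p)=1+\kappa$. Suppose that $\kappa/\rho_1<s\le1$. Let $q$ have the same residual as $p$, with $x_q=x_p-(1-s)\ge s$. Since $J(p)-x_p\le\kappa<\rho_1s$, (14) applies. Also $s\le x_q/x_p\le1$, and
$$\begin{aligned}y_q&\ge\alpha_1x_q+(1-\alpha_1x_p)(x_q/x_p)^{\beta_1}\\&=1-\alpha_1(1-s)-(1-\alpha_1x_p)\{1-(x_q/x_p)^{\beta_1}\}.\end{aligned}$$
The last product is at most $(1-\alpha_1)(1-s^{\beta_1})$. We conclude that
$$J(q)=s+\kappa<(1+\rho_1)x_q,\qquad y_q\ge\alpha_1s+(1-\alpha_1)s^{\beta_1}.\tag{15}$$

*Step 3: both directions.* Let
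$$S=\{(x,y)\in(0,\infty)^2:\ J(x,y)<(1+\rho_1)x,\ \ J(x,y)<(1+\rho_2)y\}.$$
We claim that if $S$ is non-empty, then $\beta_1=\beta_2=0$, the set $S$ is open, and $\nabla J=(\theta_1,\theta_2)$ on $S$.

By (14) and its counterpart, flowing from a point of $S$ for a short time $s_1$ along $V_1$, and then for a short time $s_2$ along $V_2$, changes $J$ by $s_1+s_2$ and stays in $S$. The times may have either sign. If $M_1M_2\ne1$ at the starting point, then $(s_1,s_2)$ are smooth local coordinates. So $J$ is smooth nearby, with $V_1J=V_2J=1$. Hence $A+B=[V_1,V_2]J=0$ on an open set.

Such a starting point exists. Indeed, $M_1M_2=1$ holds for only finitely many $w$. Moreover, $V_1w$ and $V_2w$ never vanish together, since that would need $w=\alpha_1$ and $\alpha_2w=1$. A short move along one field therefore avoids the exceptional values.

Proposition 1 now gives $\beta_1=\beta_2=0$. Then $M_i=m_i$ everywhere, so the argument applies at every point of $S$, and (3) proves the claim.

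*Step 4: conclusion.* If $\alpha_1(1+\rho_2)>1$, then $(1,\alpha_1)\in S$ by (13). Since $\theta_2>0$, we get $J(1,y)<1$ for $y$ just below $\alpha_1$, contrary to (11). With $\eta\ge\alpha_1$ and symmetry, this proves (6).

Suppose that (7) fails at some $s$. By (15), $q\in S$, so $\beta_1=\beta_2=0$ and $\nabla J=(\theta_1,\theta_2)$ near $q$. The curves of constant $z_1$ are now parallel lines, and (14) gives $J(q'+p-q)=J(q')+1-s$ for $q'$ near $q$. Thus $J$ has the same gradient near $p$.

Both components of the gradient are positive, so $p=(1,1)$. By (11), $J(r,r)\ge r/\eta$, with equality at $r=1$. Differentiating at $r=1$ gives $\eta=\eta_0$, which is case (a). The counterpart of (7) is treated in the same way.

**Sufficiency in Theorem 3.** In case (a), example (5) has the required rates by (6).

In case (b), taking $s=1$ shows that $\min(\rho_1,\rho_2)\le\kappa$. By symmetry, assume that $\rho_2\le\kappa$; in particular $\kappa>0$. We set
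$$\mu=(1-e^{-\rho_1x})\,\mu_1+(1-e^{-\rho_2y})\,\mu_2+\mu_3.\tag{16}$$
Here $\mu_2$ is the restricted measure of Lemma 7(a) in direction 2, with $\lambda=1+\rho_1$. The measure $\mu_1$ comes from Lemma 7 in direction 1, with $\lambda=1+\rho_2$. There are three cases.

*Case 1: $\rho_1\le\kappa$.* Use Lemma 7(a). Let $\mu_3$ be the measure on the positive diagonal whose margins have density $e^{-x/\eta}/4$.

*Case 2: $\rho_1>\kappa$ and $\eta=\alpha_1$.* Use Lemma 7(a), and let $\mu_3=0$.

*Case 3: $\rho_1>\kappa$ and $\eta>\alpha_1$.* Let $\mu_3=0$, drop the index on $\alpha_1,\beta_1$, and put
$$\gamma=\max_{1\le x\le1+\kappa}\frac{(1+\kappa-x)x^{\delta-1}}{(1-\alpha x)^\delta}\in(0,\infty).$$
Then $\min_{x\ge1}g_\gamma(x,1)=1+\kappa$, and $\kappa':=\gamma(1-\alpha)^\delta\ge\kappa$. Let $H$ have density proportional to $(1+z)^{-2\delta}e^{-\gamma z^\delta}$ on $(0,\infty)$, and let $\Gamma=\{x,y>0:g_\gamma\le(1+\rho_1)x\}$.

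We check the conditions of Lemma 7(b). First, $\lambda\alpha\le\alpha/\eta<1$. If $y\le x$, homogeneity gives $g_\gamma\ge(1+\kappa)y\ge\lambda y$. If $y>x$, write $y/x=\alpha+(1-\alpha)s^{\beta-1}$ with $0<s<1$. Then $g_\gamma=x(s+\kappa')/s$. On $\Gamma$ we have $s\ge\kappa'/\rho_1\ge\kappa/\rho_1$. So (7), extended to its endpoint by continuity, gives $g_\gamma\ge\lambda y$.

Restricting to $\Gamma$ removes mass $O(e^{-(1+\rho_1)u})$ from $\{x>u\}$. Also
$$\mu_1((t,\infty)^2)\le C\int_t^\infty e^{-g_\gamma(x,t)}dx\le Ct\,e^{-t/\eta},$$
because $g_\gamma(x,t)\ge\max(x,t/\eta)$ for $x\ge t$. A minimiser $(x_0,1)$ of $g_\gamma$ with $x_0\geq1$ has positive residual and lies in the interior of $\Gamma$. Integrating over $t$ times a small neighbourhood of it gives the matching lower bound $e^{-t/\eta+o(t)}$.

In all three cases, the first margin of (16) has density at most
$$(1-e^{-\rho_1x})\ell(x)+2\cdot\tfrac14e^{-(1+\rho_1)x}=\ell(x),$$
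and similarly for the second. Moreover $\mu((t,\infty)^2)=e^{-t/\eta+o(t)}$, since $\eta\ge\max(\alpha_1,\alpha_2)$. Finally $|\mu-\nu_1^H|\{x>u\}=O(e^{-(1+\rho_1)u})$, and similarly in direction 2. Lemma 6 completes the proof. ∎

**Proof of Theorem 4.** Put $\rho_2=0$. Put $\rho_1=\rho$ for (i) and $\rho_1=\infty$ for (ii).

Steps 1 and 2 use only direction 1, and they apply to an exact model with every finite rate. Since $J(q)\ge y_q$, they show that $\eta\ge\alpha$ and (7) are necessary. Condition (7) forces $\kappa>0$, because $s^\beta>s$ on $(0,1)$.

Conversely, these conditions allow construction (16), in which the second term is now absent. If $\rho_1=\infty$, then $\mu=\nu_1^H$ on $\{x>u_0\}$, so Lemma 6 gives an exact model.

It remains to solve (7). Substituting $r=\kappa/s$ turns it into
$$\kappa\ge\phi(r):=r\Big(\frac{1-\alpha}{1-\alpha+r}\Big)^\delta\qquad(\kappa\le r<\rho_1).$$
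For $r<\kappa$ this inequality is automatic, so (7) says that $\kappa\ge\sup_{0<r<\rho_1}\phi(r)$. The function $\phi$ increases up to $r=(1-\alpha)(1-\beta)/\beta\in(0,\infty]$ and decreases afterwards. Its supremum is $(1-\alpha)(1-\beta)\beta^{\beta/(1-\beta)}$. ∎

### A.5 Proof of Theorem 2(ii)

If $j=0$, use Case 1 of construction (16) with $\rho_1=\rho_2=\kappa$. Since $\eta>\max(\alpha_1,\alpha_2)$, it gives $\pi(u)\sim\eta e^{-u/\eta}/4$ and $\Delta_i(u)=O(\chi(u))$.

Now let $\eta=\eta_0$ and $j=j_0$. We split the sample space along the diagonal, as in Heffernan and Tawn (2004), and match the densities there, following Liu and Tawn (2014). We choose their common value so that their derivatives match as well.

*Step 1: the two densities.* Put $\tau=\theta_2\beta_1+\theta_1\beta_2$ and $s_i(z)=\{z_+/(1-\alpha_i)\}^{1/(1-\beta_i)}$. Let $H_i$ have a density on $(0,\infty)$ that is bounded by 1 and equals $2s_i^{\beta_i-\tau}e^{-\kappa s_i}$ for large $z$. Let $f_i$ be the density of $\nu_i^{H_i}$. For large $t$,
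$$f_1(t,t)=f_2(t,t)=t^{-\tau}e^{-t/\eta}.\tag{17}$$

The function $x+\kappa s_1(z_1)$ is convex and homogeneous of degree one. Its gradient on the diagonal is $(\theta_1,\theta_2)$, because $\kappa=n_1\theta_2$. So it is at least $\theta_1x+\theta_2y$, with difference $O(d^2/x)$ near the diagonal, where $d=y-x$. The same holds in direction 2. For large $x$ and $y$, it follows that
$$e^{\theta_1x+\theta_2y}f_i(x,y)\le\begin{cases}Cx^{-\tau}&\text{if }|d|\le\sqrt x,\\ C(x+y)^C&\text{otherwise.}\end{cases}\tag{18}$$
For fixed $d$, the left side is asymptotic to $x^{-\tau}$.

*Step 2: their difference.* Far out in the band $|d|\le2\sqrt x$, the $f_i$ are smooth and satisfy
$$V_i\log f_i=-1-\operatorname{div}V_i,\qquad\operatorname{div}V_1=\beta_1/x,\quad\operatorname{div}V_2=\beta_2/y.$$
Put $E=\log(f_1/f_2)$ and $N=V_2E=V_2\log f_1+1+\operatorname{div}V_2$. On the diagonal, $E=0$ and $\partial_x+\partial_y=\theta_2V_1+\theta_1V_2$. Differentiating (17) and using the definition of $\tau$ shows that $N=0$ there too.

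Using $V_1V_2=V_2V_1+AV_1+BV_2$ and $\operatorname{div}[V_1,V_2]=V_1\operatorname{div}V_2-V_2\operatorname{div}V_1$, we obtain
$$\begin{aligned}V_1N&=-A(1+\operatorname{div}V_1)+B(N-1-\operatorname{div}V_2)+\operatorname{div}(AV_1+BV_2)\\&=BN-K.\end{aligned}$$
In the band, $V_1d\to-n_1$, $V_2d\to n_2$ and $B=O(1/x)$. So either flow joins a point of the band to the diagonal in time $O(|d|)$, with $|d|$ monotone along the way.

Integrating along $V_1$ and applying Proposition 1 gives $N=O((1+|d|)^jx^{-j})$ for $|d|\le\frac32\sqrt x$. Integrating along $V_2$ then gives $E=O((1+|d|)^{j+1}x^{-j})$ for $|d|\le\sqrt x$. Since $|f_1-f_2|\le|E|\max(f_1,f_2)$, (18) yields
$$r_1(x):=\int_x^\infty|f_1-f_2|(x,y)\,dy=O(x^{-\tau-j}e^{-x/\eta}).$$
The same bound holds for $r_2(y):=\int_y^\infty|f_1-f_2|(x,y)\,dx$.

*Step 3: the margins.* For large $u_0$, let $\mu$ have density
$$\Big\{1-\frac{2r_1(x)}{\ell(x)}\Big\}f_1\ \text{ on }\{x>u_0,\ 0<y<x\},\qquad\Big\{1-\frac{2r_2(y)}{\ell(y)}\Big\}f_2\ \text{ on }\{y>u_0,\ 0<x<y\},$$
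and zero elsewhere. For $x>u_0$ we have $\int_0^xf_1\,dy\ge\ell(x)/2$, so the first marginal density is at most
$$\int_0^xf_1\,dy-r_1(x)+\int_x^\infty f_2\,dy\le\ell(x).$$
For $x\le u_0$ it is at most $\int_{u_0}^\infty\ell(y)\,dy\le\ell(x)$. The second margin is treated symmetrically, so Lemma 6 applies.

By (18) and dominated convergence, $\pi(u)\sim u^{-\tau}e^{-u/\eta}/(\theta_1\theta_2)$, which gives (1). Finally,
$$|\mu-\nu_1^{H_1}|\{x>u\}\le\int_u^\infty(3r_1+2r_2)=O(u^{-j}\pi(u)),$$
and similarly in direction 2. ∎

### A.6 Proof of Proposition 5

For $z>0$, calculus gives $\max_{x>0}\{x^\beta z-(1-\alpha)x\}=\gamma_*z^\delta$, attained at $x_z=\{\beta z/(1-\alpha)\}^\delta$. Hence $g_{\gamma_*}(x,y)\ge y$, with equality on the ray $y/x=\alpha+(1-\alpha)/\beta$.

In an exact model with threshold $u$, for $x>u$ and $z>0$,
$$\ell(x)\overline H(z)\le\mathbb P(Y>\alpha x+x^\beta z)=\ell(\alpha x+x^\beta z).$$
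Taking $x=x_z$ for large $z$ proves the tail bound. This excludes $\sigma<\delta$, and also $\sigma=\delta$ with $\gamma<\gamma_*$.

Suppose that $(\sigma,\gamma)=(\delta,\gamma_*)$. The function $g_{\gamma_*}(\cdot,1)$ is smooth near its interior minimum, where it equals 1. So, for some $c>0$ and large $y$,
$$e^{-y}=2\,\mathbb P(Y>y)\ge y\int_{u/y}^\infty e^{-yg_{\gamma_*}(s,1)}ds\ge c\sqrt y\,e^{-y},$$
which is impossible.

In the remaining cases, the Weibull density is at most $C(1+z)^{-2\delta}e^{-\gamma_*z^\delta}$. Apply Lemma 7(b) with $\lambda=1$ and $\Gamma=\{x>0\}$, and then Lemma 6. ∎
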